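\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Distribution Regression with $o(n)$ Predictors:\\ Efficiency and a Sharp Bandwidth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution regression estimates the slopes of a linear model by maximizing a kernel estimate of the likelihood of the residuals. Published efficiency results for this estimator require a fixed number $p$ of predictors and a smooth error density. We prove that the global maximizer has the efficient linear expansion whenever $h\to0$ and $p+m_n=o(nh^2)$. Here $h$ is the bandwidth and $m_n$ is roughly the number of bins of width $h$ occupied by the errors. The predictors are sub-Gaussian, the kernel is of logistic type, and the error density needs only finite Fisher information and finite entropy. One explicit bandwidth gives efficiency for all such densities throughout the range $p=o(n)$, without trimming, sample splitting or a pilot estimator. The condition is sharp, in that $o$ cannot be replaced by $O$ for either term. In particular, the usual bandwidth $n^{-1/5}$ is inefficient for Cauchy errors even when $p$ is fixed.
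\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62J05; secondary 62G20
\end{quote}

\section{Introduction}

The precision with which a linear regression can be fitted depends on the law of the errors, which is seldom known. Suppose we observe independent and identically distributed (i.i.d.) pairs $(x_i,Y_i)\in\R^p\times\R$ with
\begin{equation}\label{model}
Y_i=\nu+x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\varepsilon_i$ is independent of $x_i$ and has an unknown density $f$. Least squares is efficient for normal errors and median regression for Laplace errors. For fixed $p$, \citet{Bickel} showed that the slopes can be estimated as precisely as if $f$ were known, provided its Fisher information is finite; see also \citet{Schick}. These constructions correct a pilot estimator by one step along an estimated score.

A more direct method is to put a kernel density estimate of the residuals into the likelihood and maximize over $\beta$. \citet{CMZ} call this distribution regression. Versions of it appear in \citet{WTP} and \citet{YDG}, and a two-step variant in \citet{YZ}. The main result of \citet{CMZ}, their Theorem 2, asserts asymptotic normality and efficiency for fixed $p$, under conditions on a complex extension of $\log f$. The closest later result that we know is Theorem 2 of \citet{LM}, which allows lagged regressors. It assumes a fixed $p$, a seven times differentiable density bounded away from zero on its support, a higher-order kernel, and a bandwidth exponent between $1/8$ and $1/6$.

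Other work concerns different estimators. \citet{FKXS} learn the best convex loss when $p$ is fixed. \citet{Portnoy}, \citet{Mammen} and \citet{EK} let $p$ grow for a given loss. \citet{CS} allow growing $p$ and unknown errors from a class of symmetric log-concave mixtures, and obtain optimal rates up to logarithmic factors in the sample size.

In this article we show that distribution regression is efficient under the single growth condition $p+m_n=o(nh^2)$, where
\begin{equation}\label{mn}
m_n=\int\min\{nf(t),\,h^{-1}\}\,dt .
\end{equation}
One may think of $m_n$ as the number of parameters spent on the density. The condition has no extra logarithmic factor and can be met for every $p=o(n)$. The density may be multimodal, heavy-tailed, compactly supported or not twice differentiable, and the maximization is over all of $\R^p$.

We also prove that each half of the condition is sharp. When $m_n$ is of order $nh^2$, the noise in the estimated score is no longer negligible. This is related to the small bandwidth effect of \citet{CCJ}, and to the influence of tails on entropy estimates studied by \citet{HM}. When $p$ is a large multiple of $nh^2$, the estimator can instead raise the likelihood by gathering the residuals into clusters of width about $h$.

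Section \ref{sec2} defines the estimator and states the efficiency results. Section \ref{sec3} treats sharpness. The proofs are in the Appendix.

\section{Efficiency of Distribution Regression}\label{sec2}

For a kernel $K$ and a nonrandom bandwidth $h=h_n$, the nonparametric log-likelihood is
\begin{equation}\label{lik}
\ell_{nh}(\beta)=\sum_{j=1}^n\log\Big[\frac1{nh}\sum_{i=1}^n
K\Big(\frac{Y_j-Y_i-(x_j-x_i)^\top\beta}{h}\Big)\Big].
\end{equation}
A distribution regression estimator is any statistic $\widehat\beta$ such that
\begin{equation}\label{est}
\ell_{nh}(\widehat\beta)\ge\sup_{\beta\in\R^p}\ell_{nh}(\beta)-o_p(1).
\end{equation}

\begin{remark}
\citet{CMZ} add $n^{-1000}$ inside the logarithm. This changes \eqref{lik} by at most $hn^{-998}/K(0)$, so their maximizer satisfies \eqref{est}.
\end{remark}

\begin{remark}
Call $\widehat\beta$ \emph{equivariant} if, whenever the centred design matrix has full rank, its centred residual vector depends on the data only through the affine space of all possible centred residual vectors. Since \eqref{lik} is a function of the centred residuals, a unique maximizer is equivariant, and an equivariant choice in \eqref{est} is always available.
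\end{remark}

The dimension $p\ge1$, the parameters $\nu,\beta_0$ and the law of $x$ may change with $n$. The density $f$, the kernel $K$ and the constant $L$ below are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\psi=-f'/f$ on $\{f>0\}$.

\begin{condition}\label{c1}
$K$ is a positive symmetric density with four continuous derivatives. For all $u$, $|K^{(j)}(u)|\le LK(u)$ for $j=1,\dots,4$, and $\int_{|u|}^\infty K\le LK(u)$.
\end{condition}

\begin{condition}\label{c2}
$f$ is absolutely continuous, $I=E\psi(\varepsilon)^2<\infty$, and $E|\log f(\varepsilon)|<\infty$.
\end{condition}

\begin{condition}\label{c3}
$\Sigma=\mathrm{Cov}(x)$ is invertible, and $z=\Sigma^{-1/2}(x-Ex)$ satisfies $E\exp\{(v^\top z)^2/L^2\}\le2$ for every unit vector $v$.
\end{condition}

\begin{condition}\label{c4}
$h\to0$ and $p+m_n=o(nh^2)$.
\end{condition}

\begin{remark}
Condition \ref{c1} holds for the logistic kernel, whose bounded logarithmic derivatives were exploited in adaptive estimation by \citet{Schick}. It excludes the Gaussian kernel. Thus Conditions \ref{c1} and \ref{c3} are not implied by the assumptions of \citet{CMZ}; the gain is in the dimension and the error law. Condition \ref{c3} allows discrete and dependent coordinates and places no restriction on the eigenvalues of $\Sigma$.
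\end{remark}

The difference between the standardized estimation error and the average efficient influence function is
$$
R_n=\Sigma^{1/2}(\widehat\beta-\beta_0)-\frac1{nI}\sum_{i=1}^nz_i\psi(\varepsilon_i).
$$
The last term has mean squared norm $p/(nI)$.

\begin{theorem}\label{t1}
Under Conditions \ref{c1}--\ref{c4},
$$\|R_n\|=o_p\big(\sqrt{p/n}\big).$$
If $p=o(n)$, the bandwidth $h=\max\{(p/n)^{1/3},(\log n)^{-1/2}\}$ satisfies Condition \ref{c4} for every $f$ that satisfies Condition \ref{c2}.
\end{theorem}

Theorem \ref{t1} has the following consequences for the loss and the limiting distribution.

\begin{theorem}\label{t2}
Assume Conditions \ref{c1}--\ref{c4}.
\begin{enumerate}
\item If $p$ is fixed, then $\sqrt{nI}\,\Sigma^{1/2}(\widehat\beta-\beta_0)\xrightarrow{d}N(0,\Id)$.
\item If $p\to\infty$, then $(nI/p)\|\Sigma^{1/2}(\widehat\beta-\beta_0)\|^2\to1$ in probability.
\item There are nonrandom subspaces $V_n\subset\R^p$ of codimension $o(p)$ such that, for all nonrandom $c_n\in V_n\setminus\{0\}$,
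$$
\frac{\sqrt{nI}\;c_n^\top(\widehat\beta-\beta_0)}{(c_n^\top\Sigma^{-1}c_n)^{1/2}}\xrightarrow{d}N(0,1).
$$
One can take $V_n=\R^p$ if $\widehat\beta$ is equivariant and the law of $z$ is invariant under a group of orthogonal matrices acting irreducibly on $\R^p$. This covers elliptical predictors, and invertible affine images of vectors with i.i.d.\ symmetric coordinates.
\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $(I\Sigma)^{-1}$ is the information bound for the slopes when $f$ is known and $\nu$ is not. \citet{CMZ} state the covariance $(I\,Exx^\top)^{-1}$. Their formula should be read with $Ex=0$, since \eqref{lik} is unchanged by a translation of the predictors.
\end{remark}

\section{Sharpness of the Growth Condition}\label{sec3}

We first make the requirement on $m_n$ explicit.

\begin{example}\label{ex}
Let $h\to0$ and $nh\to\infty$. Direct evaluation of \eqref{mn} gives the following.
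\begin{center}
\begin{tabular}{lll}
\hline
Error law & Order of $m_n$ & $m_n=o(nh^2)$ if and only if\\ \hline
Compact support & $h^{-1}$ & $nh^3\to\infty$\\
Normal & $h^{-1}\sqrt{\log(nh)}$ & $nh^3/\sqrt{\log n}\to\infty$\\
Student $t(k)$, $k>0$ & $h^{-1}(nh)^{1/(k+1)}$ & $nh^{3+2/k}\to\infty$\\ \hline
\end{tabular}
\end{center}
The last condition is sufficient whenever $E|\varepsilon|^k<\infty$, because $m_n\le2T/h+nP(|\varepsilon|>T)$ for all $T>0$.
\end{example}

\begin{theorem}[Sharpness]\label{t3}
Assume Condition \ref{c1}, let $x$ be nondegenerate normal, and let $h\to0$. There is a constant $\gamma_0$, depending only on $K$, with the following property. Suppose that either

{\rm(a)} $f$ is standard normal or Student, $2\le p=o(nh^2)$ and $m_n\asymp nh^2$; or

{\rm(b)} $f$ is standard normal, $m_n=o(nh^2)$ and $p/(nh^2)\to\gamma\in[\gamma_0,\infty)$.

\noindent Then for every $\epsilon>0$ there is $c>0$ such that every estimator satisfying \eqref{est} has
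$$\liminf_{n\to\infty}P\big(\|R_n\|\ge c\sqrt{p/n}\big)\ge1-\epsilon .$$
\end{theorem}

\begin{remark}
For fixed $p$, a regular estimator with the efficient limit law must have the efficient linear expansion \citep[Lemma 8.14]{vdV}. Hence in case (a) the conclusion of Theorem \ref{t2}(1) fails for equivariant $\widehat\beta$. This includes Cauchy errors with $h\asymp n^{-1/5}$, a choice admitted by the bandwidth condition of \citet{CMZ}.
\end{remark}

\begin{remark}
With normal errors, an equivariant estimator is the least squares estimator plus a term that is independent of it given the design. As $p\to\infty$ their squared norms add, to first order. So in case (b) the conclusion of Theorem \ref{t2}(2) fails for equivariant $\widehat\beta$. The same argument shows that $p=o(n)$ is the largest possible range for any equivariant estimator: if $p/n\to\kappa\in(0,1)$, the normalized loss of least squares tends to $1/(1-\kappa)$.
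\end{remark}

Theorem \ref{t3} concerns the boundary of Condition \ref{c4}. We do not determine the behaviour for small positive $\gamma$, or when $(p+m_n)/(nh^2)\to\infty$.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

The proofs rest on six lemmas. The first four use only Conditions \ref{c1}--\ref{c3} and $h\to0$. The main step is Lemma \ref{l2}, which bounds the likelihood and its derivatives by a chi-square type statistic of the binned residuals.

Unless stated otherwise, positive constants $c,C$ depend only on $K,f,L$, and $n$ is large. Condition \ref{c1} implies $K(u+s)\le e^{L|s|}K(u)$ and $K(u)\le Ce^{-|u|/L}$. We use these standard consequences of $I<\infty$: $f$ is uniformly continuous, $\|f\|_\infty\le\|f'\|_1\le\sqrt I$, $E\psi(\varepsilon)=0$, $\sqrt f$ has a weak derivative with squared $L^2$ norm $I/4$, and convolution does not increase Fisher information.

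From now on the predictors enter only through $z$, and $x$ denotes a real variable. Let $K_h=K(\cdot/h)/h$ and $f_h=K_h*f$. Let $g_\delta(x)=Ef(x+z^\top\delta)$ be the density of $\varepsilon-z^\top\delta$.

\begin{lemma}\label{l1}
{\rm(a)} $\chi_h:=\int(f-f_h)^2/f_h=o(h^2)$.

{\rm(b)} $\|\sqrt{g_\delta}-\sqrt f\|_2\le\|\delta\|\,\omega(\|\delta\|)$, where $\omega$ is bounded, depends only on $f$ and $L$, and $\omega(0+)=0$.

{\rm(c)} $\int(f_h'/f_h+\psi)^2f\to0$. The Fisher information of $K_h*g_\delta$ tends to $I$ as $h+\|\delta\|\to0$.
\end{lemma}

\begin{proof}
(a) Put $T(u)=\mathrm{sign}(u)\int_{|u|}^\infty K$. Then $(f_h-f)(x)/h=-\int T(u)f'(x-hu)\,du$, which tends to zero in $L^1$ because $\int T=0$. As $|T|\le LK$, the Cauchy--Schwarz inequality gives
$$\frac{(f_h-f)^2}{h^2f_h}\le L^2K_h*(\psi^2f).$$
The right side converges in $L^1$ to $L^2\psi^2f$, which we set to zero on $\{f=0\}$. Every subsequence therefore has a further one along which the left side tends to zero a.e., both on $\{f>0\}$ and on $\{f=0\}$. Generalized dominated convergence gives (a).

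(b) Let $s=\sqrt f$, $u=z^\top\delta$ and $t=\|\delta\|$, and write $s(x+u)=s(x)+us'(x)+r(x,u)$. Continuity of translation in $L^2$ and $Eu^4\le Ct^4$ give $E\int r^2dx=o(t^2)$. Since $Eu=0$, the triangle inequality gives $|\sqrt{g_\delta}-(s^2+t^2s'^2)^{1/2}|\le(Er^2)^{1/2}$. Next, $\{(s^2+t^2s'^2)^{1/2}-s\}/t$ is bounded by $|s'|$. It tends to zero a.e., as $s'=0$ a.e.\ on $\{s=0\}$, and hence in $L^2$. For all $t$ both errors have $L^2$ norm at most $Ct$.

(c) As $|f_h'/f_h|\le L/h$, the Cauchy--Schwarz inequality and (a) give
$$\int(f_h'/f_h)^2f\le I+(\chi_hI)^{1/2}L/h=I+o(1).$$
Also $f_h'/f_h\to-\psi$ in $f$-measure, so the convergence holds in $L^2(f)$. Finally, $K_h*g_\delta$ and its derivative converge in $L^1$ to $f$ and $f'$. Its information is at most $I$, and Fatou's lemma gives the matching lower limit.
\end{proof}

We now measure residuals in units of $h$. Let $Z$ have rows $z_i^\top$, and put
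$$N=nh^2,\qquad \theta=\Sigma^{1/2}(\beta-\beta_0)/h,\qquad y_i(\theta)=\varepsilon_i/h-z_i^\top\theta,$$
$$F(y)=\sum_j\log\sum_iK(y_j-y_i),\qquad G(\theta)=F(y(\theta))=\ell_{nh}(\beta)+n\log(nh).$$
The points $y_i(\theta)$ have intensity $q_\theta(x)=nh\,g_{h\theta}(hx)$. Let $\lambda_\theta=K*q_\theta$ and
$$A(\theta)=m_n+n\chi_h+\log n+N\|\theta\|^2\omega(h\|\theta\|)^2 .$$
Then
\begin{equation}\label{basic}
\int\frac{q_\theta'^2}{q_\theta}\le NI,\qquad
\int\frac{(q_\theta-\lambda_\theta)^2}{\lambda_\theta}\le n\chi_h,\qquad
\big\|\sqrt{\lambda_\theta}-\sqrt{q_0}\big\|_2^2+\int1\wedge\lambda_\theta\le CA(\theta).
\end{equation}
The second bound follows from joint convexity of $(a-b)^2/b$. The third follows from the second, Lemma \ref{l1}(b), $\int1\wedge q_0=m_n$, and $1\wedge a\le2(1\wedge b)+2(\sqrt a-\sqrt b)^2$. Since $m_n\ge c\min(n,h^{-1})$, the relation $m_n=O(N)$ forces $N\ge cn^{1/3}$. Thus $A(0)=O(N)$ if $m_n=O(N)$, and $A(0)=o(N)$ if $m_n=o(N)$.

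Fix $q=q_\theta$ and $\lambda=\lambda_\theta$, and identify a function with the measure having it as density. For $y,w\in\R^n$ let $\mu_j$ put mass $w_i^j$ at each $y_i$, for $j=0,1,2$. For integer $k$ let $B_k=[k,k+1)$, $n_k=\mu_0(B_k)$ and $\bar n_k=\int_{B_k}q$. For a signed measure $\sigma$, let $|\sigma|_k$ be the supremum of $|\sigma(B)|$ over intervals $B\subset B_k$. Define
$$D_k=\int_{B_k}|q-\lambda|+|\mu_0-q|_k+|\mu_1|_k+|\mu_2-q|_k,\qquad
\Delta=\sum_k\frac{D_k^2}{D_k+\bar n_k},$$
$$\Gamma=\sum_k\Big\{\one(n_k>0)+n_k\log_+\frac{n_k}{e^2(1+\bar n_k)}\Big\}.$$
Define $\Delta_0$ like $\Delta$, omitting the last two terms of $D_k$.

\begin{lemma}\label{l2}
For all $y,w\in\R^n$,

{\rm(a)} $\big|F(y)-\sum_i\log\{1+\lambda(y_i)\}\big|\le C\big(\Delta_0+\Gamma+\int1\wedge\lambda\big)$;

{\rm(b)} $\sum_i\{\partial_iF(y)-(\lambda'/\lambda)(y_i)\}^2\le C\Delta_0$ and $\|\nabla F(y)\|^2\le C(N+\Delta_0)$;

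{\rm(c)} $|w^\top\nabla F(y)|+\big|w^\top\nabla^2F(y)w+\int\lambda'^2/\lambda\big|\le C(\Delta+\sqrt{N\Delta})$.
\end{lemma}

\begin{proof}
For (a) and (b), omit $\mu_1$ and $\mu_2$ throughout and read $\Delta_0$ for $\Delta$. Call a nonnegative function $U$ regular if $U(x)\le CU(x')$ whenever $|x-x'|\le1$. The following functions are regular:
$$\lambda,\qquad S=K*\mu_0,\qquad D=\sum_kK(\cdot-k)D_k,\qquad d=\frac D{D+\lambda},\qquad b=1\wedge\frac{K*|q'|}\lambda .$$
Since $\sum_kK(\cdot-k)\bar n_k\asymp\lambda$, the Cauchy--Schwarz inequality gives $dD\le C\sum_kK(\cdot-k)D_k^2/(D_k+\bar n_k)$. It also gives $b^2\lambda\le K*(q'^2/q)$. Using $D=d(D+\lambda)$, we obtain
\begin{equation}\label{budget}
\int dD\le C\Delta,\qquad\int b^2\lambda\le NI,\qquad\int(b+d)D\le C(\Delta+\sqrt{N\Delta}).
\end{equation}
Integration by parts gives $|\int_{B_k}\varphi\,d\sigma|\le|\sigma|_k(\sup_{B_k}|\varphi|+\sup_{B_k}|\varphi'|)$. Hence, for regular $U$ and $V$,
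\begin{equation}\label{parts}
|\varphi|+|\varphi'|\le U\ \text{ and }\ |\sigma|_k\le V(k)\text{ for all }k
\quad\Longrightarrow\quad\Big|\int\varphi\,d\sigma\Big|\le C\int UV .
\end{equation}
Put $S_1=K*\mu_1$ and $S_2=K*\mu_2$. The same bound on each bin shows that
$$|S^{(j)}-\lambda^{(j)}|+|S_1^{(j)}|+|S_2^{(j)}-\lambda^{(j)}|\le CD,\qquad 0\le j\le3 .$$
Moreover $|\lambda^{(j)}|\le Cb\lambda$ and $|S^{(j)}|\le LS$ for $1\le j\le3$.

Let $\mathcal G=\{D\le c\lambda\}$, with $c$ so small that $|S-\lambda|\le\lambda/2$ on $\mathcal G$. Off $\mathcal G$ we have $d\ge c'>0$ and $S+S_2+\lambda\le CD$. Considering the two sets separately gives $\min(D,S)\le CdS\le C'D$ and
\begin{equation}\label{ratio}
|S^{(j)}/S-\lambda^{(j)}/\lambda|\le Cd,\qquad|S^{(j)}/S|\le C(b+d),\qquad1\le j\le3 .
\end{equation}
The quantity $|\mu_0-S|_k$ is bounded both by $CD(k)$ and by $CS(k)$. Therefore
\begin{equation}\label{disc}
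|\mu_0-S|_k\le Cd(k)S(k),\qquad|\mu_2-S|_k+|\mu_2-\lambda|_k\le CD(k).
\end{equation}

(a) Since $S(y_i)\ge cn_k$ for $y_i\in B_k$, replacing $\log S(y_i)$ by $\log\{1+S(y_i)\}$ changes $F$ by at most $C\Gamma$. Let $\varphi=\log\{(1+S)/(1+\lambda)\}$. Then $|\varphi'|\le Cd$, so $|\varphi|+d$ is regular. By \eqref{parts}, \eqref{disc} and $\int S=\int\lambda$,
$$\Big|\int\varphi\,d\mu_0\Big|\le\int|\varphi S-S+\lambda|+C\int(|\varphi|+d)\,d\cdot S .$$
On $\mathcal G$ we have $\varphi=(S-\lambda)/(1+\lambda)+O(d^2)$, so both integrands are at most $C(dD+1\wedge\lambda)$. Off $\mathcal G$ they are at most $C(dD+S\varphi_+)$, because $S\varphi_-\le\lambda$. Finally, $S\asymp\sum_kK(\cdot-k)n_k$ and $1+\lambda\asymp\sum_kK(\cdot-k)(1+\bar n_k)$, so the log-sum inequality gives
$$S\varphi_+\le CS+C\sum_kK(\cdot-k)\,n_k\log_+\frac{n_k}{e^2(1+\bar n_k)} .$$
Its integral over the complement of $\mathcal G$ is at most $C(\Delta_0+\Gamma)$.

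(b) By symmetry of $K$ and $\int K'=0$,
\begin{equation}\label{grad}
\partial_iF=\frac{S'}S(y_i)+\int\frac{K'(y_i-u)}{S(u)}\,(\mu_0-S)(du).
\end{equation}
By \eqref{parts}--\eqref{disc} and $d\le CK*d$, we get $|\partial_iF-(\lambda'/\lambda)(y_i)|\le C(K*d)(y_i)$. Jensen's inequality gives $\sum_i(K*d)^2(y_i)\le\int d^2S\le C\Delta_0$. Also $\sum_ib^2(y_i)\le C\int b^2S\le C(N+\Delta_0)$ by \eqref{budget}.

(c) Differentiating, and using $\int S_1'=\int S''=\int S_2''=0$, we find
\begin{align*}
w^\top\nabla F&=\int\frac{S'}S\,d\mu_1-\int\frac{S_1'}S\,d(\mu_0-S),\\
w^\top\nabla^2Fw&=\int\frac{S''}S\,d(\mu_2-S)+\int\frac{S_2''}S\,d(\mu_0-S)-\int\Big(\frac{S'}S\Big)^2d\mu_2\\
&\quad-2\int\frac{S_1''}S\,d\mu_1+2\int\frac{S'S_1'}{S^2}\,d\mu_1-\int\Big(\frac{S_1'}S\Big)^2d\mu_0 .
\end{align*}
By \eqref{parts}--\eqref{disc}, both gradient terms and the first two Hessian terms are bounded by $C\int(b+d)D$. In the third Hessian term we may replace $\mu_2$ by $\lambda$, and then $S'/S$ by $\lambda'/\lambda$, with errors of the same size.

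The last three terms are bounded by $C\int D_*^2/S$, where $D_*=\sum_kK(\cdot-k)|\mu_1|_k$. On $\mathcal G$ use $D_*\le D$. Off $\mathcal G$ use $D_*^2\le CSS_2$, which follows from the Cauchy--Schwarz inequality. In both cases $D_*^2/S\le CdD$. Now apply \eqref{budget}.
\end{proof}

For a random variable $X$ and a number $A\ge0$, write $X\preceq A$ if $Ee^{X/C}\le e^A$. By the inequalities of H\"older and Jensen, this relation is preserved by sums of boundedly many terms and by averages, and $X\preceq CA$ implies $X\preceq A$. It also implies $P(X>CA)\le e^{-A}$.

\begin{lemma}\label{l3}
Fix $\theta$ and a unit vector $v$, and take $y=y(\theta)$, $w=Zv$ and $q=q_\theta$. Then
$$\Delta_0+\Gamma\preceq A(\theta),\qquad\Delta\preceq A(0)+N\|\theta\|^2 .$$
\end{lemma}

\begin{proof}
A Poisson variable with mean $n$ equals $n$ with probability at least $(e\sqrt n)^{-1}$. Since $A(0)\ge\log n$, we may take the sample size to be Poisson. The bins are then independent.

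Let $u=z^\top\theta$ and $W=1+(v^\top z)^2$, and fix $\tau>0$ with $Ee^{4\tau W}\le C$. Put
$$V_k=E\,e^{2\tau W}\!\int_{B_k}q_0(x+u)\,dx,\qquad
\rho_k=E\,e^{2\tau W}\!\int_{B_k}\big\{\sqrt{q_0(x+u)}-\sqrt{q(x)}\big\}^2dx .$$
Then $V_k\le C(\bar n_k+\rho_k)$. Lemma \ref{l1}(b) and $\|\sqrt{q_0(\cdot+u)}-\sqrt{q_0}\|_2^2\le NIu^2/4$ give $\sum_k\rho_k\le CN\|\theta\|^2$. Since $v^\top z$ has mean zero and variance one,
$$|E\mu_1|_k+|E\mu_2-q|_k\le2E\,W\!\int_{B_k}|q_0(x+u)-q(x)|\,dx\le C(\rho_k+\sqrt{\rho_k\bar n_k}).$$
As $t^2/(t+\bar n_k)\asymp\min(t,t^2/\bar n_k)$, we may bound the contributions of the parts of $D_k$ separately. These biases contribute at most $C\sum_k\rho_k$. The terms $\int_{B_k}|q-\lambda|$ contribute at most $Cn\chi_h$, by \eqref{basic}.

It remains to treat $T_k=|\mu_j-E\mu_j|_k$ for $j=0,1,2$. On $B_k$, the process $x\mapsto(\mu_j-E\mu_j)([k,x])$ has centred independent increments. Its log moment generating function at $|t|\le\tau$ is at most $Ct^2V_k$. Doob's inequality gives
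$$P(T_k>s)\le2\exp\{-cs^2/(s+V_k)\},$$
so $X_k=T_k^2/(T_k+V_k)\preceq1$, with $0/0=0$. Also $X_k\le\sum_{y_i\in B_k}W_i+CV_k\preceq V_k$. Hence $X_k\preceq1\wedge V_k$.

Distinguishing whether or not $\rho_k\le T_k+\bar n_k$ gives $T_k^2/(T_k+\bar n_k)\le C(X_k+\rho_k)$. We have $\sum_k1\wedge\bar n_k\le C\int1\wedge\lambda\le CA(\theta)$, so independence proves the bound for $\Delta$. For $\Delta_0$ there is no bias, and the argument applies with $W=1$, $V_k=\bar n_k$ and $\rho_k=0$.

Finally, $P(n_k=j)\le(e\bar n_k/j)^j$ gives
$$E\exp\Big\{n_k\log_+\frac{n_k}{e^2(1+\bar n_k)}\Big\}\le1+\sum_{j\ge1}\Big\{\frac{\bar n_k}{e(1+\bar n_k)}\Big\}^j\le1+(1\wedge\bar n_k).$$
Together with $\one(n_k>0)\preceq1\wedge\bar n_k$, this proves the bound for $\Gamma$.
\end{proof}

The next lemma is the usual chaining bound for exponential increments.

\begin{lemma}\label{l4}
Let $X$ be a continuous vector-valued process on a ball of radius $r$ in $\R^p$. Suppose that $\|X(\theta)-X(\theta')\|/\|\theta-\theta'\|\preceq A$ for all $\theta\ne\theta'$, and let $0<\zeta\le r$. With probability at least $1-e^{-A}$,
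$$\sup_{\|\theta-\theta'\|\le\zeta}\|X(\theta)-X(\theta')\|\le C\zeta\{A+p\log(3r/\zeta)\}.$$
\end{lemma}

\begin{proof}
For $j\ge0$ take a $2^{-j}\zeta$-net $\mathcal N_j$ with at most $(3\cdot2^jr/\zeta)^p$ points. By Markov's inequality, outside an event of probability $e^{-A-j-1}$, all difference quotients between points of $\mathcal N_j\cup\mathcal N_{j+1}$ are at most $C\{A+p\log(3r/\zeta)+pj\}$. Join $\theta$ to $\theta'$ through their nearest points in these nets. The links at level $j$ have length at most $3\cdot2^{-j}\zeta$, and summation over $j$ gives the claim.
\end{proof}

\begin{lemma}\label{l5}
Assume Conditions \ref{c1}--\ref{c4}. For every $\eta>0$ there is $c_\eta>0$ such that, with probability tending to one, $\sup_{\|\theta\|\ge\eta/h}G(\theta)\le G(0)-c_\eta n$.
\end{lemma}

\begin{proof}
Over a class of sets of VC dimension $k$, the expected uniform deviation of the empirical measure is at most $C\sqrt{k/n}$ \citep[Theorem 8.3.23]{Ver}. Apply this to half-spaces in $\R^{p+1}$. The empirical distribution function of the $\varepsilon_i-z_i^\top\delta$ is then within $O_p(\sqrt{p/n})=o_p(h)$ of its mean, uniformly in $\delta$. After integration by parts, their kernel density estimate is uniformly within $o_p(1)+\|f_h-f\|_\infty=o_p(1)$ of $g_\delta$.

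Fix $\tau\in(0,1)$. The total variation of $\log(\tau+g_\delta)$ is at most $\sqrt I/\tau$. Hence, uniformly in $\delta=h\theta$,
$$n^{-1}\ell_{nh}(\beta)\le\int g_\delta\log(\tau+g_\delta)+o_p(1).$$
The function $t\log(\tau+t)$ has second derivative at least $1/(1+\|f\|_\infty)$ on $[0,\|f\|_\infty]$. With $u,u'$ independent copies of $z^\top\delta$, strong convexity gives
$$\int g_\delta\log(\tau+g_\delta)\le\int f\log(\tau+f)-cE\|f(\cdot+u-u')-f\|_2^2 .$$
The Paley--Zygmund inequality gives $P(|u-u'|\ge\|\delta\|)\ge c$. The function $s\mapsto\|f(\cdot+s)-f\|_2$ is continuous, is positive for $s\ne0$, and has a positive limit at infinity. So for $\|\delta\|\ge\eta$ the subtracted term is at least some $3c_\eta>0$ that does not depend on $\tau$. By finiteness of the entropy, we can choose $\tau$ with $\int f\log(\tau+f)\le\int f\log f+c_\eta$.

On the other hand, Lemmas \ref{l2}(a) and \ref{l3} give $\ell_{nh}(\beta_0)\ge\sum_i\log f_h(\varepsilon_i)-o_p(n)$. Since
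$$E\log_+\{f(\varepsilon)/f_h(\varepsilon)\}\le\int f|f-f_h|/f_h\le\chi_h+\sqrt{\chi_h}\to0,$$
the law of large numbers gives $n^{-1}\ell_{nh}(\beta_0)\ge\int f\log f-o_p(1)$.
\end{proof}

The following proof adapts the Hellinger affinity and peeling method for sieve likelihoods; see \citet{WS}.

\begin{lemma}\label{l6}
Assume Conditions \ref{c1}--\ref{c4}. There are $\eta,c>0$ such that for every $\epsilon\in(0,1)$, with probability tending to one, $\sup_{\epsilon\le\|\theta\|\le\eta/h}G(\theta)\le G(0)-c\epsilon^2N$.
\end{lemma}

\begin{proof}
Fix $\theta$ with $h\|\theta\|\le2\eta$, let $u=z^\top\theta$, and define
$$X=\sum_i\log\frac{1+\lambda_\theta(y_i(\theta))}{1+\lambda_0(y_i(0))},\qquad
\varrho(x)=\Big\{\frac{1+\lambda_\theta(x-u)}{1+\lambda_0(x)}\Big\}^{1/2}.$$
Independence gives $\log Ee^{X/2}\le E\int q_0(\varrho-1)$. By \eqref{basic} and $\int\lambda_\theta=\int\lambda_0$,
$$\int(q_0-\lambda_0)(\varrho-1)\le n\chi_h+\frac14\int\lambda_0(\varrho-1)^2,\qquad
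\int\lambda_0(\varrho^2-1)\le\int\frac{\lambda_0}{1+\lambda_0}\le CA(0).$$
Since $2(\varrho-1)=\varrho^2-1-(\varrho-1)^2$, it follows that
\begin{equation}\label{aff}
\log Ee^{X/2}\le CA(0)-\frac14E\int\lambda_0(\varrho-1)^2 .
\end{equation}

Choose an interval $[s_1,s_2]$ on which $f>0$ and $f(s_1)\ne f(s_2)$. On $[s_1/h,s_2/h]$ we have $\lambda_0\ge1$. The map $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, so \eqref{basic} and $1+q_0\le Cnh$ give
\begin{align*}
\int\lambda_0(\varrho-1)^2+CA(\theta)
&\ge c\int_{s_1/h}^{s_2/h}\big\{\sqrt{1+q_0(x-u)}-\sqrt{1+q_0(x)}\big\}^2dx\\
&\ge cn\Big[\int_{s_1}^{s_2}\{f(s-hu)-f(s)\}\,ds\Big]^2\ \ge\ cNu^2\one(|hu|\le c).
\end{align*}
The last step holds because the inner integral, as a function of $hu$, has derivative $f(s_1)-f(s_2)$ at zero. For small $\eta$ the last expression has mean at least $cN\|\theta\|^2$, since $Eu^4\le C\|\theta\|^4$.

Lemmas \ref{l2}(a) and \ref{l3} give $G(\theta)-G(0)-X\preceq A(\theta)$. Combine this with \eqref{aff} by H\"older's inequality, and decrease $\eta$ to absorb the term of $A(\theta)$ that contains $\omega$. We obtain constants $c_1,c_2>0$ with
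\begin{equation}\label{drift}
\log E\exp[c_1\{G(\theta)-G(0)\}]\le-c_2N\|\theta\|^2+CA(0).
\end{equation}

Consider the shell $r\le\|\theta\|\le2r$, where $r=2^j\epsilon\le\eta/h$ and $j\ge0$. Let $\zeta=c_3\epsilon^2$ for a small constant $c_3$. Note that $A(0)+p\log(6r/\zeta)=o(Nr^2)$ uniformly in $j$. By \eqref{drift}, outside an event of probability $e^{-cNr^2}$, we have $G(\theta)-G(0)\le-c_2Nr^2/(2c_1)$ at all points of a $\zeta$-net of the shell.

By Lemmas \ref{l2}(c) and \ref{l3}, $|v^\top\nabla G(\theta)|\preceq Nr^2/\epsilon^2$ for unit $v$ and $\|\theta\|\le2r$. Averaging along segments, we can apply Lemma \ref{l4}. Outside an event of probability $e^{-Nr^2}$, it bounds the oscillation of $G$ over distance $\zeta$ by $Cc_3Nr^2$. Choose $c_3$ so that $Cc_3\le c_2/(4c_1)$. The exceptional probabilities sum over $j$ to $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
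Let $\widehat\theta$ correspond to $\widehat\beta$. Lemmas \ref{l5} and \ref{l6} show that $\|\widehat\theta\|=o_p(1)$. Define
$$\mathcal R(\theta)=G(\theta)-G(0)-\theta^\top\nabla G(0)+\tfrac12NI\|\theta\|^2 .$$
By Condition \ref{c4} and Lemma \ref{l1}(c), there are $\alpha_n\to0$ with
$$A(0)+p\le\alpha_n^2N,\qquad\sup_{\|\theta\|\le1}\Big|\int\lambda_\theta'^2/\lambda_\theta-NI\Big|\le\alpha_nN .$$
Let $r\le1$ and $s=\alpha_n+r$. For $\|\theta\|\le r$ and unit $v$, Lemmas \ref{l2}(c) and \ref{l3} give
$$s\,|v^\top\nabla^2\mathcal R(\theta)v|\le C(\Delta+s^2N)\preceq s^2N .$$
By polarization the same holds for the bilinear form at two unit vectors. With $\theta_t=\theta'+t(\theta-\theta')$,
$$\mathcal R(\theta)-\mathcal R(\theta')=\int_0^1\!\!\int_0^1(\theta-\theta')^\top\nabla^2\mathcal R(t'\theta_t)\,\theta_t\,dt'\,dt .$$
So Lemma \ref{l4} applies to $s\mathcal R/r$, with $A=s^2N$ and $\zeta=r$. It gives $\sup_{\|\theta\|\le r}|\mathcal R(\theta)|\le CsNr^2$ with probability at least $1-e^{-s^2N}$. Use this for all $r=2^{-j}\ge\sqrt{p/N}$. The exceptional probabilities sum to at most $Ce^{-\alpha_n^2N}=o(1)$. Thus, with probability tending to one,
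\begin{equation}\label{quad}
|\mathcal R(\theta)|\le C(\alpha_n+\|\theta\|)(N\|\theta\|^2+p)\qquad\text{for all }\|\theta\|\le1 .
\end{equation}

Let $\Psi=(\psi(\varepsilon_i))_{i\le n}$ and $\theta^*=Z^\top\Psi/(nhI)$, so that $E\|\theta^*\|^2=p/(NI)$. Lemmas \ref{l1}(c), \ref{l2}(b) and \ref{l3} give $\|\nabla F(y(0))+h\Psi\|^2=o_p(N)$. This vector is independent of $Z$, and $E\|Z^\top a\|^2=p\|a\|^2$ for fixed $a$. Hence
$$\nabla G(0)=-Z^\top\nabla F(y(0))=NI\theta^*+o_p(\sqrt{pN}).$$
Here and below, orders of vectors refer to their norms. Inserting this and \eqref{quad} into $G(\widehat\theta)\ge G(\theta^*)-o_p(1)$ yields
$$\tfrac12NI\|\widehat\theta-\theta^*\|^2\le o_p(1)(N\|\widehat\theta\|^2+p).$$
Therefore $N\|\widehat\theta-\theta^*\|^2=o_p(p)$. As $R_n=h(\widehat\theta-\theta^*)$, this is the first assertion.

For the stated bandwidth, $p/(nh^2)\le(p/n)^{1/3}\to0$. Since $E|\log f(\varepsilon)|<\infty$,
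$$\frac{m_n}n=E\min\Big\{1,\frac1{nhf(\varepsilon)}\Big\}\le(nh)^{-1/2}+P\big\{|\log f(\varepsilon)|\ge\tfrac12\log(nh)\big\}=o(1/\log n),$$
which is $o(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The variables $(v^\top z)^2\psi(\varepsilon)^2$, over all $n$ and unit $v$, are uniformly integrable. By Lindeberg's theorem, $v_n^\top Z^\top\Psi/\sqrt{nI}\xrightarrow{d}N(0,1)$ for all unit vectors $v_n$. With Theorem \ref{t1} this proves part 1.

For part 2, expand $\|Z^\top\Psi\|^2/(np)$. The diagonal terms converge to $I$ by the law of large numbers for uniformly integrable arrays, as $E\|z\|^4\le Cp^2$. The other terms have mean zero and total variance at most $2I^2/p$.

For part 3, choose $\epsilon_n\to0$ so that the following event $\mathcal E$ has probability tending to one: $\|R_n\|\le\epsilon_n\sqrt{p/n}$ and the centred design has full rank. The rank statement follows from Lemma \ref{l5}, since otherwise $G$ is constant on a line through zero. The matrix $M=nE(R_nR_n^\top\one_{\mathcal E})$ has trace at most $\epsilon_n^2p$, so at most $\epsilon_np$ of its eigenvalues exceed $\epsilon_n$. For unit $v_n$ in the span $V_n'$ of the remaining eigenvectors, $\sqrt n\,v_n^\top R_n=o_p(1)$. Take $V_n=\Sigma^{1/2}V_n'$.

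Under the invariance assumptions, $M$ commutes with the group, so its eigenspaces are invariant. Then $M$ is a multiple of the identity and $V_n'=\R^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The weights $\pi_{ji}=K(y_j-y_i)/S(y_j)$ have row sums one. Their column sums are at most $C\sum_kK(k-y_i)\le C$, because $S\ge cn_k$ on $B_k$. The second derivative of $F$ in direction $a$ is bounded by $C\sum\pi_{ji}(a_j-a_i)^2$. The third derivative in directions $a,a,u$ is bounded by $C\|a\|_\infty^2\sum\pi_{ji}|u_j-u_i|$. Hence
\begin{equation}\label{lip}
\|\nabla^2F\|\le C,\qquad|a^\top\{\nabla^2F(y)-\nabla^2F(y')\}a|\le C\|a\|_\infty^2\|y-y'\|_1 .
\end{equation}

We use the standard conditioning argument for Gaussian matrices. Let $\bar\Psi=\Psi/\|\Psi\|$, $\Pi=\Id-\bar\Psi\bar\Psi^\top$ and $U=Z^\top\bar\Psi$. On an enlarged probability space, $Z=\bar\Psi U^\top+\Pi\widetilde Z$, where $U$ and $\widetilde Z$ are standard normal and independent of each other and of the error vector $\varepsilon$. Put
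$$\theta^\circ=U/\sqrt{NI},\qquad t=\|\theta^\circ\|,\qquad\xi=\widetilde ZU/\|U\|,$$
and let $P_U$ project onto $U^\perp$. Then
\begin{equation}\label{cond}
y(\theta^\circ)=\varepsilon/h-t\xi-t(\|U\|-\bar\Psi^\top\xi)\bar\Psi,\qquad ZP_U=\Pi\widetilde ZP_U .
\end{equation}
Here $\xi$ is standard normal and independent of $(\varepsilon,U)$. Given $(\varepsilon,U,\xi)$, the rows of $\widetilde ZP_U$ are independent standard normal vectors in $U^\perp$. Since $\theta^\circ-\theta^*=o_p(\sqrt{p/N})$, it suffices to show that $\widehat\theta$ stays at distance $c\sqrt{p/N}$ from $\theta^\circ$.

\medskip\noindent
1. {\bf Case (a).} We show that the gradient at $\theta^\circ$ is large. Here $t=o_p(1)$, and we condition on $U$ with $t\le1$. By \eqref{lip} and \eqref{cond},
$$\nabla F(y(\theta^\circ))=\nabla F(\bar y)+o_p(\sqrt N),\qquad\bar y=\varepsilon/h-t\xi .$$
The vector $\bar y$ has the law of $y(\theta)$ for a fixed $\theta$ of norm $t$. Call its intensity $q$. Lemmas \ref{l2}(b) and \ref{l3} give $\nabla F(\bar y)=O_p(\sqrt N)$.

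Fix a small $\epsilon>0$ and let $B=\{x:\epsilon^{-4}\le q_0(x)\le h^{-1}\}$. By Example \ref{ex}, $h$ decreases polynomially in $n$. The set $hB=\{\epsilon^{-4}/(nh)\le f\le1/N\}$ has length of order $\sqrt{\log n}$ for the normal law and $(nh)^{1/(k+1)}$ for $t(k)$. So the Lebesgue measure of $B$ satisfies $|B|\ge c_\epsilon N$. For $x\in B$ and $Q=q_0(x)$, the explicit form of these densities gives
\begin{equation}\label{flat}
|q(x+s)/Q-1|\le Ch\sqrt{\log n}\;e^{|s|/(4L)}=o(Q^{-1/2})\,e^{|s|/(4L)},\qquad s\in\R .
\end{equation}
Indeed, $\psi$ is bounded for $t(k)$, while $|hx|\le C\sqrt{\log n}$ on $B$ for the normal law. This gives the bound for $q_0$, and convolution with $N(0,t^2)$ preserves it.

Condition also on $\bar y_1=x\in B$, and let $\sigma$ be $\mu_0/Q$ minus Lebesgue measure. By \eqref{flat}, and the Dvoretzky--Kiefer--Wolfowitz inequality given the bin count, $E|\sigma|_k^2\le CQ^{-1}e^{|k-x|/(2L)}$. Put $\widetilde D=\sum_kK(\cdot-k)|\sigma|_k$. Separating small and large values of $\widetilde D$, as in Lemma \ref{l2}, gives
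$$|S'/S|\le C\widetilde D,\qquad|\mu_0-S|_k\le C\widetilde D(k)S(k).$$
Insert the identity $1/S=1/Q-(K*\sigma)/S$ into \eqref{grad} and apply \eqref{parts}. The result is
$$\partial_1F(\bar y)=\frac1Q\sum_{j\ge2}\Lambda(x-\bar y_j)+O\{(K*\widetilde D^2)(x)\},\qquad\Lambda=(2K-K*K)' .$$
The remainder has mean absolute value at most $C/Q$. The function $\Lambda$ is odd, bounded, exponentially decaying and not identically zero. By \eqref{flat} the sum has variance $\{1+o(1)\}Q\int\Lambda^2$. The Berry--Esseen and Markov inequalities now give
\begin{equation}\label{anti}
P\big(\sqrt Q\,|\partial_1F(\bar y)|\le2\epsilon\ \big|\ \bar y_1=x\big)\le C\epsilon+\frac C{\epsilon\sqrt Q}\le C\epsilon .
\end{equation}

The sum of $1/q_0(\bar y_i)$ over $\bar y_i\in B$ has mean $\{1+o(1)\}|B|$ and variance $O(|B|)$. By \eqref{anti}, the part coming from indices with $q_0(\bar y_i)^{1/2}|\partial_iF|\le2\epsilon$ has mean at most $C\epsilon|B|$. Applying $\Pi$ changes each coordinate of $\nabla F(\bar y)$ by at most
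$$\|\bar\Psi\|_\infty\|\nabla F(\bar y)\|=O_p(h\sqrt{\log n})=o_p(\sqrt h),$$
whereas $q_0^{-1/2}\ge\sqrt h$ on $B$. Hence $\|\Pi\nabla F(\bar y)\|^2\ge\epsilon^2|B|/2$ with probability at least $1-C\epsilon-o(1)$.

By \eqref{cond}, $\|P_U\nabla G(\theta^\circ)\|^2$ equals $\|\Pi\nabla F(y(\theta^\circ))\|^2$ times an independent chi-square variable with $p-1$ degrees of freedom. Removing the conditioning, we get $\|\nabla G(\theta^\circ)\|\ge c_\epsilon\sqrt{pN}$ with probability at least $1-C\epsilon-o(1)$.

For $\|\theta\|\le1$, Lemmas \ref{l2}(c) and \ref{l3} and a $1/4$-net of the sphere give $\|\nabla^2G(\theta)\|\preceq N$. Apply Lemma \ref{l4} to $\nabla G$ with $\zeta=c_\epsilon'\sqrt{p/N}$, noting that $p\log(3/\zeta)=o(N)$. With probability tending to one, $\nabla G$ varies by at most $C\zeta N$ over distance $\zeta$. For small $c_\epsilon'$ this is at most $c_\epsilon\sqrt{pN}/2$. From any point within $\zeta/2$ of $\theta^\circ$, a step of length $\zeta/2$ along $\nabla G(\theta^\circ)$ then increases $G$ by at least $c_\epsilon c_\epsilon'p/4$. By \eqref{est}, $\|\widehat\theta-\theta^\circ\|>\zeta/2$ with probability at least $1-C\epsilon-o(1)$.

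\medskip\noindent
2. {\bf Case (b).} We find a direction in which $G$ curves upwards at $\theta^\circ$. Let $\gamma\ge1$. Now $\Psi=\varepsilon$, $I=1$ and $t\to\sqrt\gamma$ in probability. We condition on $U$ until the last paragraph. By \eqref{cond},
$$y(\theta^\circ)=\bar y+O_p(1),\qquad\bar y=(h^{-1}-t^2h)\varepsilon-t\xi .$$
The $\bar y_i$ are i.i.d.\ $N(0,h_1^{-2})$ with $h_1/h\to1$. So Lemmas \ref{l2} and \ref{l3} apply to them with bandwidth $h_1$.

Fix $\kappa>0$ with $\widehat K:=\int K(u)\cos(\kappa u)\,du>0$. Put $a(x)=\sqrt2\cos(\kappa x)$, and write $a$ also for the vector $(a(\bar y_i))_{i\le n}$. Let $v$ be the unit vector along $P_U\widetilde Z^\top a$. The component of $\widetilde Zv$ along $a/\|a\|$ is $\|P_U\widetilde Z^\top a\|/\|a\|=\sqrt p\,\{1+o_p(1)\}$. Its projection on $a^\perp$ is conditionally standard normal there. Also $\|a\|^2/n\to1$, and $\varepsilon^\top a=O_p(\sqrt n)$ by symmetry. Therefore
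$$Zv=\bar w+o_p(\sqrt N),\qquad\bar w=\xi'+\sqrt\gamma\,ha,$$
where $\xi'$ is standard normal in $\R^n$ and independent of $\bar y$. For fixed $|s|\le1$, Lemmas \ref{l2}(b) and \ref{l3} give $\nabla F(\bar y+s\xi')=O_p(\sqrt N)$. By \eqref{lip} the same holds at $\bar y+s\bar w$, and so
\begin{equation}\label{transfer}
G(\theta^\circ-sv)=F(\bar y+s\bar w)+o_p(N).
\end{equation}

For $0<s_0\le\gamma^{-1/2}$ define
$$H=s_0^{-2}\int_{-s_0}^{s_0}(s_0-|s|)\nabla^2F(\bar y+s\bar w)\,ds,\qquad
\mathcal Q(\tau)=(\xi'+\tau ha)^\top H(\xi'+\tau ha).$$
To bound $\mathcal Q$ on $[-1,1]$, observe that moving every $y_i$ and every $w_i$ by at most $2h$ changes $D_k$ to at most
$$C\{D_{k-1}+D_k+D_{k+1}+h\lambda(k)\}.$$
Indeed, each weight changes by at most $Ch(1+w_i^2)$. Only points within $2h$ of an endpoint can enter or leave an interval. On any interval in the three bins, $\mu_0+\mu_2$ exceeds $2\lambda$ by at most $C(D_{k-1}+D_k+D_{k+1})$. Since $D_k+\bar n_k\asymp D_k+\lambda(k)$ and $\sum_k\lambda(k)\le Cn$, the new $\Delta$ is at most $C(\Delta+N)$.

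Apply this observation to $(y,w)=(\bar y+s\xi',\xi')$, and use Lemmas \ref{l2}(c) and \ref{l3}. We get $|\mathcal Q(\tau)|\preceq N$ for $\tau=0,\pm1$. So, with probability tending to one, the constant and linear coefficients of the quadratic $\mathcal Q$ are bounded by $CN$, where $C$ does not depend on $\gamma$ or $s_0$.

The leading coefficient is $h^2a^\top Ha$. The $j$th summand of $a^\top\nabla^2F(\bar y)a$ is
$$\frac{\sum_iK''(\bar y_j-\bar y_i)(a_j-a_i)^2}{S(\bar y_j)}-\Big\{\frac{\sum_iK'(\bar y_j-\bar y_i)(a_j-a_i)}{S(\bar y_j)}\Big\}^2,$$
and it is bounded by $C$. Given $\bar y_j=x$ with $hx$ bounded, the intensity at $x$ tends to infinity and is asymptotically constant near $x$. By Chebyshev's inequality, the summand differs by $o(1)$ in $L^1$ from $\Phi(\bar y_j)$, where
$$\Phi(x)=\int K''(u)\{a(x)-a(x-u)\}^2du-\{(K'*a)(x)\}^2 .$$
This function is periodic, with average $\kappa^2\widehat K(2-\widehat K)>0$. Since $\bar y_j$ is asymptotically uniform modulo the period, $n^{-1}a^\top\nabla^2F(\bar y)a$ converges in probability to that average. By \eqref{lip},
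$$|a^\top\{H-\nabla^2F(\bar y)\}a|\le Cs_0\|\bar w\|_1\le C's_0n$$
with probability tending to one. Fix $s_0$ small enough that $a^\top Ha\ge cn$ with probability tending to one. If $\gamma_0$ is large, then with probability tending to one
$$\mathcal Q(\sqrt\gamma)\ge(c\gamma-C\sqrt\gamma-C)N\ge N .$$
Now $s_0^2\mathcal Q(\sqrt\gamma)=F(\bar y+s_0\bar w)+F(\bar y-s_0\bar w)-2F(\bar y)$. By \eqref{transfer}, $\sup G\ge G(\theta^\circ)+s_0^2N/3$ with probability tending to one.

Finally, apply Lemmas \ref{l2}(c), \ref{l3} and \ref{l4} to $G$ on the ball of radius $\sqrt\gamma+2$. For fixed $\zeta<1$, with probability tending to one, the oscillation of $G$ over distance $\zeta$ is at most $C_\gamma N\zeta\log(3/\zeta)$. Choose $\zeta$ so that this is below $s_0^2N/6$. By \eqref{est}, $P(\|\widehat\theta-\theta^\circ\|>\zeta)\to1$. Since $p/N\to\gamma$, the proof is complete.
\end{proof}

\end{document}
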